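# Polynomial Memory Without Circuit Design:

Claude

*Autonomous unpublished manuscript*

# Noisy, Heterogeneous, Locally Wired Spiking Circuits in Discrete Time

A basic question about liquid state machines is how many additional neurons are needed when a circuit is found rather than designed. We show that for three broad classes of tasks the price is only polynomial. Our circuits consist of $N$ integrate-and-fire neurons with Gaussian noise that operate in discrete time on a binary input stream. They are wired at random, with distance-dependent probabilities, in a three-dimensional cube. Recurrent weights and background currents have at least exponential tails, and input weights have at least Gaussian tails. For every positive noise level, weight scale and connection length there is an $\varepsilon>0$ such that, with high probability, linear readouts from a large circuit recover each of the last $N^{\varepsilon}$ input bits. They also compute bounded-degree polynomials and finite-state functions of these bits, and every bounded function of the last $\varepsilon\log_2N$ bits. This holds with a fixed latency, for every input and initial state, after a polynomial transient. Local wiring is essential. For weak static synapses, if the same expected number of connections is placed without regard to distance, the current spike pattern carries only $O(\log N)$ bits about the entire input. The proof finds rare error-correcting modules in the random circuit. The exponent that it yields is very small.

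## Introduction

Maass, Natschläger and Markram (2002) proposed that a generic recurrent circuit, the *liquid*, can support many real-time computations at once, with only a memory-less readout adapted to each task. Their universality theorems concern banks of filters that are selected after the target is known, and give no bound on size. Their simulations concern random, locally wired circuits of spiking neurons, and suggest that diverse components and intermediate connection lengths are beneficial. This leaves open whether such circuits are efficient. A found circuit that needs exponentially many neurons to replace a delay line would be a poor substitute for a designed one.

Later universality theorems also choose the reservoir to fit the target (Grigoryeva & Ortega, 2018; Monzani & Prati, 2024), or give rates for noise-free random reservoirs with a built-in shift structure (Gonon et al., 2023). Memory that grows like a power of $N$ in the presence of noise is known for linear orthogonal networks (White et al., 2004) and for designed feedforward chains (Ganguli et al., 2008; Toyoizumi, 2012). For random nonlinear networks, mean-field calculations and simulations indicate instead a memory of order at most $\log N$, unless the network is tuned to the edge of chaos (Büsing et al., 2010; Toyoizumi & Abbott, 2011). Wallace et al. (2013) turned short memory into an objection against random circuits as models of temporal processing. Moretti and Muñoz (2013) suggested that rare regions of a disordered network, in the sense of Griffiths (1969), might supply the benefits of criticality without tuning. But a region that relaxes slowly need not retain *when* each input arrived, and a readout needs this information.

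In this article we prove polynomial size bounds for a discrete-time version of the circuits of Maass et al., with Gaussian noise and sufficiently diverse parameters. No tuning is required. We also prove that, for weak static synapses, distance-blind wiring makes the same components exponentially less efficient. We know of no earlier proof of polynomial memory for an untuned random network of noisy spiking neurons. Formal statements and proofs are given in the appendices.

## Generic Circuits with Local Wiring

The $N$ neurons occupy the integer points of a cube. The input is a spike train $u(t)\in\{0,1\}$, $t=0,1,\dots$. Neuron $a$ has the membrane potential

$$v_a(t+1)=\gamma h_a(t)+I_a+V_au(t)+\sum_bW_{ab}\,\eta_{ab}(t)\,x_b(t)+\sigma\xi_a(t+1).$$

It fires, $x_a(t)=1$, if $v_a(t)\ge1$. Otherwise $x_a(t)=0$. The retained potential $h_a(t)$ is $0$ after a spike and $\max(v_a(t),-1)$ otherwise. Here $\gamma\in[0,1]$, $\sigma>0$, and the $\xi_a(t)$ are independent standard Gaussians. The factor $\eta_{ab}(t)$ models dynamic synapses. It may be any function of the earlier spikes of $b$ with values in $[\kappa,1]$, for a fixed $\kappa>0$. Static synapses have $\eta\equiv1$.

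Each neuron is independently excitatory or inhibitory, both with positive probability. This type fixes the sign of its outgoing weights. As in Maass et al. (2002), a synapse from $b$ to $a\ne b$ is present with probability $Ce^{-(D(a,b)/\lambda)^2}$, where $D$ is Euclidean distance, $\lambda>0$, and $C\in(0,1)$ depends on the two types. Given the types, all connections, weights $W_{ab}$, background currents $I_a$ and input weights $V_a$ are independent, with laws that depend only on the types.

We assume the following *diversity condition*: $P(V=0)>0$, and for some $c_0$ and all real $y$,

$$P(|W|\ge|y|)\ge e^{-c_0(1+|y|)},\qquad P(y\le I\le y+1)\ge e^{-c_0(1+|y|)},\qquad P(V\ge|y|)\ge e^{-c_0(1+y^2)}.$$

Gamma-distributed recurrent weights and Gaussian input weights on a fraction of the neurons, as in the original simulations, satisfy it. The condition on $I$ goes beyond those simulations. It holds, for example, for a Laplace distribution of any positive width.

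We call such a circuit a *generic local circuit*. None of its parameters depends on $N$. Its liquid state is the spike vector $x(t)$, and a linear readout has the form $w\cdot x(t)$.

## Computational Power at Polynomial Size

Theorem 1 shows that a single generic local circuit of size polynomial in $n$ has, with high probability, linear readouts for all of the following:

- every bounded function of the last $\log_2n$ input bits;
- every Volterra polynomial of bounded degree, with bounded coefficients, in the last $n$ bits;
- every automaton with a bounded number of states, run on the last $n$ bits.

The second class includes delays, spike counts and coincidence counts. The third includes parity. The error is at most $1/n$ in a single trial, except with very small probability, and the latency is five time units.

Since the whole window of $n$ bits can be recovered, any Boolean circuit of size $S$ that operates on a delay line of length $n$ can be replaced by a generic local circuit and a memory-less readout of total size polynomial in $n$ and $S$. For Boolean tasks in the three classes, the perceptron rule finds a readout with polynomially many mistakes. For the first class, even an optimally designed noise-free liquid with linear readouts needs $\Omega(n)$ neurons, so design can save only a polynomial.

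## The Role of Connection Lengths

Theorem 2 concerns static synapses that are weak on average, relative to the noise. Theorem 1 still applies in this regime. Now keep the neurons, the weight distributions and the mean number of synapses, but connect without regard to distance. Then $x(t)$ contains only $O(\log N)$ bits about the input, so no readout of any kind can recover a longer window. The same bound holds without recurrent connections. This gives an asymptotic counterpart to the optimum at intermediate connection lengths in Figure 6 of Maass et al. (2002).

## Where the Information Is Stored

In a locally wired circuit, a prescribed arrangement of $m$ nearby neurons with ordinary weights and short connections has probability $e^{-O(m)}$. Arrangements of size proportional to $\log N$ therefore occur many times. That size is just enough for a counter that runs for $N^\varepsilon$ steps. Consider a module that starts at a random moment, stores the current input bit, and emits it exactly $n$ steps later. The average over many such modules is a delay line.

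The difficulty is noise. The counter must have an error rate exponentially small in its size. Giving all of its neurons strong synapses would make it too improbable to occur. We construct instead a memory in which almost all cells have a constant error rate, while a sparse hierarchy of stronger controllers corrects them. Hierarchical error correction goes back to Gács (1986), and local schemes of this kind typically give lifetimes that are only stretched exponentials of the size (see also Balasubramanian et al., 2024). We need a true exponential at constant cost per bit. We obtain it by letting a failed correction increase the number of wrong bits only by a factor close to $1$, so that the product of these factors over all levels stays bounded.

## Discussion

In the model studied here, local wiring and diversity suffice for polynomial efficiency, without criticality and without plasticity in the liquid. The reliance on atypical neurons is unavoidable for very weak static synapses: by Theorem 2, deleting a small fraction of the neurons then reduces the memory to $O(\log N)$.

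The results have clear limits. The exponent in our proof is far too unfavorable to explain simulations with 135 neurons. Discrete time supplies a common clock, and we make no claim for continuous time. The modules restart at random and thereby forget, but between restarts they hold bits in bistable elements. Finally, the logarithmic bound is proved only for weak static synapses. The true exponent and the behavior of strongly coupled distance-blind circuits remain to be determined.

## Appendix A: Mathematical Theory

We write $(Fu)(t)$ for the output of a filter $F$ on the input up to time $t$. Constants may depend on the parameters of the circuit model and on the integer $q$ below.

**Theorem 1:** Fix the parameters of a generic local circuit, including the diversity condition, and an integer $q\ge1$. There is a constant $c$ such that for all $n\ge2$ and $N\ge n^c$ the circuit has the following property with probability at least $1-e^{-\sqrt N}$. Let $F$ be

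(a) any function of the last $\lceil\log_2n\rceil$ input bits with values in $[-1,1]$, or

(b) any multilinear polynomial of degree at most $q$ in the last $n$ bits, with coefficients in $[-1,1]$, or

(c) the $0/1$ verdict of any automaton with at most $q$ states on the last $n$ bits.

Then there is a vector $w$ with $\|w\|_1\le n^c$ such that, for every input $u$, every initial state and every $t\ge n^c$,

$$P_{\rm noise}\big(|w\cdot x(t)-(Fu)(t-5)|>1/n\big)\le e^{-\sqrt N}.$$

The proof uses a large integer $\ell$ and a word length $k=k(\ell)\in[\ell/2,\ell]$, specified in Appendix B. A *basic filter* is one of the following:

- a *word filter*, which tests whether the last $k$ bits equal a given word;
- an *automaton filter*, which is the verdict, on a window of at most $2^\ell$ bits, of an automaton with at most $q+1$ states whose transition table changes at no more than $2q$ prescribed positions.

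There are $2^{O(\ell)}$ basic filters. Appendix B proves the following.

**Proposition:** Let $\ell$ be large and let $F$ be a basic filter. For each subcube of a suitable size $O(\ell)$ there is an event of probability at least $2^{-O(\ell)}$, and these events are independent for disjoint subcubes. On this event the subcube contains a set of neurons, called a *module*, that receives no synapses from other neurons. The module has an output neuron $o$ and an associated number $p\ge2^{-4\ell}$ such that

$$P_{\rm noise}(x_o(t)=1)/p=(Fu)(t-5)+O(2^{-2\ell})\tag{1}$$

uniformly over inputs, initial states and $t\ge2^{5\ell+3}$.

*Proof of Theorem 1.* Take $\ell$ to be a sufficiently large multiple of $\lceil\log_2n\rceil$. Each filter in (a)-(c) is then a combination of at most $2^\ell$ basic filters with coefficients in $[-1,1]$. For (a), use the word filters. For (b), each of the at most $(n+1)^q$ monomials is an automaton filter with two states.

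If $c$ is large, the circuit contains so many disjoint subcubes that the expected number of modules for each basic filter is at least $2M$, where $M=\lceil N^{0.9}\rceil$. By Chernoff's bound, all basic filters have at least $M$ modules, except with probability $2^{O(\ell)}e^{-M/4}\le e^{-\sqrt N}$.

For a basic filter, average $x_o(t)/p$ over $M$ of its modules. Given the circuit, the input and the initial state, these terms are independent and lie in $[0,2^{4\ell}]$. By Hoeffding's inequality the average is within $2^{-2\ell}$ of its mean, except with probability $2\exp(-2M2^{-12\ell})$. Combine at most $2^\ell$ such averages and apply (1). The error is $O(2^{-\ell})\le1/n$, and $\|w\|_1\le2^{5\ell}$. For large $c$ the total failure probability is at most $e^{-\sqrt N}$, and $2^{5\ell+3}\le n^c$. ∎

We note three consequences.

*Fading memory.* Suppose that $|F|\le1$, and that $F$ differs by at most $\omega(j)$ on inputs that agree in their last $j$ bits. By (a), a linear readout approximates $F$ within $\omega(\lceil\log_2n\rceil)+1/n$, in the sense of Theorem 1. For exponentially fading memory this is a negative power of $N$.

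*Learning.* Let $F$ in (a)-(c) be Boolean and let $n\ge4$. With probability at least $1-e^{-\sqrt N/2}$, the sign of $w\cdot x(t)-1/2$ is correct with margin $1/4$ at all times between $n^c$ and $e^{\sqrt N/2}$. A perceptron started from zero weights then makes $O(Nn^{2c})$ mistakes in this interval (Novikoff, 1962).

*Optimality up to a polynomial.* Suppose that the linear readouts of any liquid with states in $\mathbf R^N$ approximate all Boolean functions of $j$ bits within $1/4$, with probability at least $0.9$ for each input. By averaging, there is a realization of the $2^j$ liquid states on which half of all Boolean functions agree with some halfspace on at least $4/5$ of the points. Halfspaces define at most $\sum_{i\le N+1}\binom{2^j}{i}$ subsets (Cover, 1965), and each subset is that close to at most $2^{0.73\cdot2^j}$ functions. Hence $N=\Omega(2^j)$.

For the second theorem, let $\phi(y)$ be the total variation distance between Gaussians of variance $\sigma^2$ whose means differ by $y\ge0$. It is increasing and concave with $\phi(0)=0$, hence subadditive. Put

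$$\alpha=\phi(2\gamma)<1,\qquad \Lambda=\sum_{z\in\mathbf Z^3\setminus\{0\}}e^{-|z|^2/\lambda^2},\qquad R=\frac{\Lambda}{1-\alpha}\max_{\rm types}C\,\mathbf E\,\phi(|W|).$$

Scaling the weights down makes $R$ arbitrarily small and preserves the diversity condition. The *distance-blind circuit* uses the connection probability $C\Lambda/N$. It has asymptotically the same mean degree as the local circuit.

**Theorem 2:** Assume static synapses. Let the input be any random process independent of the noise, and let the initial state be fixed.

(i) If $R<1$, then for each $\delta>0$ there is a $K$ such that, for large $N$, the distance-blind circuit has the following property with probability at least $1-\delta$: for all such inputs and all $t$, the mutual information between $x(t)$ and $u$ is at most $K\log N$.

(ii) A bound $K\log N$, with $K$ depending only on $\alpha$, holds for every circuit with $N\ge2$ in which $\sum_b\phi(|W_{ab}|)\le(1-\alpha)/2$ for all $a$. A generic local circuit can be brought into this form by deleting an expected fraction of at most $2R$ of its neurons.

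*Proof.* We use a disagreement coupling. Fix the circuit, a set $B$ of neurons and a duration $T\le t$. At time $t-T$, start shadow copies of the neurons outside $B$ at potential $0$. They receive the true input and the true spikes of $B$. At each step, conditionally on $u$ and the past, couple each neuron's new potential maximally with that of its shadow, independently over neurons. The noise $\xi'$ that drives the shadows is then i.i.d. Gaussian and independent of $u$.

Let $A_{ab}=\phi(|W_{ab}|)$ for $a,b\notin B$. By subadditivity, the vector $d(j)$ of probabilities that a potential and its shadow differ after $j$ steps satisfies $d(j+1)\le(\alpha\,\mathrm{Id}+A)d(j)$. Suppose that

$$\mathbf 1^\top(\alpha\,\mathrm{Id}+A)^T\,\mathbf 1\le1/N.\tag{2}$$

Then, except with probability $1/N$, the state $x(t)$ is a fixed function of $\xi'$, the last $T$ input bits, and the spikes of $B$ during $[t-T,t]$. By Fano's inequality, in bits,

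$$I(x(t);u)\le I(x(t);u\mid\xi')\le H(x(t)\mid\xi')\le(|B|+1)(T+1)+2 .$$

For $t<T$ the information is at most $T$. It therefore suffices to achieve (2) with $|B|=O(1)$ and $T=O(\log N)$. In case (ii) this holds with $B$ empty, because all row sums are at most $(1+\alpha)/2$. The statement about deletion follows from Markov's inequality, since $\mathbf E\sum_b\phi(|W_{ab}|)\le R(1-\alpha)$.

For (i), choose $z>1$ with $\alpha z<1$ and $R'=zR(1-\alpha)/(1-\alpha z)<1$. Give each synapse the weight $z\phi(|W_{ab}|)/(1-\alpha z)$, and each walk the product of its weights. The expected total weight of self-avoiding paths is at most $N/(1-R')$. That of rooted simple cycles of length $j$ is at most $R'^j$, and their expected number is at most $\Lambda^j$. By Markov's inequality there are constants $j_0,K_1$ such that, with probability at least $1-\delta$:

- the self-avoiding paths have total weight at most $K_1N$;
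- the rooted simple cycles longer than $j_0$ have total weight at most $1/2$;
- there are at most $K_1$ simple cycles of length at most $j_0$.

Let $B$ contain one neuron from each of these short cycles. Chronological loop erasure encodes a walk by a self-avoiding path and a sequence of rooted simple cycles. The encoding is injective, since the erasures can be undone in reverse order. So the walks that avoid $B$ have total weight at most $2K_1N$. By the binomial expansion,

$$\sum_{T\ge0}z^T\,\mathbf 1^\top(\alpha\,\mathrm{Id}+A)^T\mathbf 1=\sum_{j\ge0}\frac{z^j\,\mathbf 1^\top A^j\mathbf 1}{(1-\alpha z)^{j+1}}\le\frac{2K_1N}{1-\alpha z}.$$

Thus (2) holds for some $T=O(\log N)$. ∎

## Appendix B: Details of the Modules

### Blueprints and their probability

A *blueprint* is a row of binary cells that are updated synchronously in *steps*. Position $0$ carries an external *start signal*. An *ordinary cell* computes a Boolean function of the previous values of a bounded number of positions. The bound will depend only on $q$. Four new input bits arrive in each step, and an *input cell* shows a fixed one of the four.

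Each cell has a *strength* $\theta\ge1$. In each step it has a *fault* with probability at most $e^{-\theta}$, independently over cells and steps. A faulty cell takes an arbitrary value, and all statements below hold for all such values. The *cost* of a blueprint is the sum of

- $\sqrt\theta$ for each ordinary cell,
- $\theta$ for each input cell, and
- $|i-j|^{2/3}$ for each wire between positions $i$ and $j$.

**Lemma 1:** For a blueprint of cost $\Gamma$ and a subcube of a suitable size $O(\Gamma)$ there is an event of probability $e^{-O(\Gamma)}$, independent over disjoint subcubes, on which the following holds. The subcube contains a module that receives no synapses from other neurons and executes the blueprint along each residue class of time modulo $4$. The input cells at time $t$ show $u(t-4),\dots,u(t-1)$. The start signal is the silence of a neuron without any inputs, whose background current is not constrained by the event.

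*Proof.* For a cell of strength $\theta$ put $\mu=\sigma\sqrt{2\theta+c_1}$ and $G=\mu+3$, where $c_1$ is a large constant. We use two kinds of neurons:

- A NOR gate has $I\in[G,G+1]$ and inhibitory inputs.
- A copy gate has $I\in[-G-1,-G]$ and one excitatory input, which may be $u$.

All their input weights have magnitude at least $(2G+1)/\kappa$, and they have no other inputs. Since $|\gamma h|\le1$, both gates work correctly whenever $|\sigma\xi|\le\mu$.

Each cell is represented by an inhibitory neuron. An ordinary cell with function $f$ uses four layers. The first computes the negation of each argument twice, in an excitatory and in an inhibitory neuron. From these, the second obtains both literals in inhibitory neurons. The third has one inhibitory NOR gate detecting each assignment with $f=0$. The fourth is the NOR of the third, and represents the cell. An input cell is a chain of one to four copy gates, of which only the last is inhibitory. The start neuron is also inhibitory.

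Declare a fault if one of the cell's neurons has $|\sigma\xi|>\mu$ during the four time units of the step. For large $c_1$ this has probability at most $e^{-\theta}$, and these events are independent.

Place the neurons, in the order of their cells, along a three-dimensional Hilbert curve. Consecutive aligned blocks of $8^j$ points on this curve fill adjacent cubes of side $2^j$. Hence points with indices $i,i'$ have squared distance $O(|i-i'|^{2/3})$, and a wire between positions $i$ and $j$ is present with probability $e^{-O(1+|i-j|^{2/3})}$. By the diversity condition, the required type, current and weights of a neuron have probability $e^{-O(\sqrt\theta)}$, or $e^{-O(\theta)}$ if it receives $u$.

Finally, generate connections by comparing independent uniform variables $U_{ab}$ with the connection probabilities. For each unwanted synapse into a module neuron $a$, require $U_{ab}>C_{\max}e^{-(D(a,b)/\lambda)^2}$. This has probability at least $\prod_{z\ne0}(1-C_{\max}e^{-|z|^2/\lambda^2})>0$ per neuron. Events for disjoint subcubes involve disjoint sets of independent variables. ∎

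We use two standard constructions, both described in the absence of faults.

A *clocked machine* has register cells, which change only when a tick cell is on, and acyclic logic cells that are fed only by the registers. If the ticks are further apart than the depth of the logic, each tick executes one transition. Outside lines are read by copying them into registers at a tick, so their values between ticks are irrelevant.

A *schedule* is a signal $g(t\bmod2^j)$, where $t\ge1$ counts the steps since the last start signal and $g$ has a Boolean circuit of size $j^{O(1)}$. It can be generated by $j^{O(1)}$ cells. Indeed, a binary counter whose carries move one position per step shows bit $i$ of $t-i$ in position $i$. Delay lines align these bits, and a layered circuit adds the total delay and evaluates $g$. The start signal forces every cell to its proper value for step $1$. With one more latch, a scheduled pulse can be made to occur only once.

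### A memory in which few bits are damaged

Fix a large constant $i_0$. Put $T_{i_0}=2^{i_0}$ and $T_i=2^{i+2}T_{i-1}$, so that $2^i\le T_i\le2^{i^2}$.

A *unit of level* $i\ge i_0$ stores $2^i$ bits. It has command lines, an answer cell, and tick lines numbered $i_0,\dots,i$. The commands are *read* $a$, *flip* $a$, and *load*, which replaces the content by a hard-wired word.

A *run* begins at some step $t_0$, in an arbitrary state. During the run, tick line $j$ is on exactly at the steps $t_0,t_0+T_j,\dots$. Cycle $t=1,2,\dots$ consists of the steps $t_0+(t-1)T_i+1,\dots,t_0+tT_i$. Its command is taken at the first of these steps, and its answer at the last. For a set $\mathcal A$ of cycles, let $\mathcal A^-$ consist of those cycles of the run that lie in $\mathcal A\cup(\mathcal A-1)\cup(\mathcal A-2)$.

**Lemma 2:** For every $i\ge i_0$ and every hard-wired word there is a unit of cost $O(2^i)$ with the following property. There are independent *charges* $X_t\ge0$, determined by $t_0$ and the faults alone, with

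$$\mathbf E\,e^{X_t}\le1+e^{-i^2}.\tag{3}$$

For each run there are words $M_t\in\{0,1\}^{2^i}$ such that *read* $a$ in cycle $t$ is answered by $M_t[a]$. Let $M_t^+$ be the result of applying the command of cycle $t$ to $M_t$, and define the *damage* $\Delta_t$ as the Hamming distance between $M_t$ and $M_{t-1}^+$. Then, for every set $\mathcal A$ of cycles other than the first,

$$\sum_{t\in\mathcal A}\Delta_t\le\sum_{t\in\mathcal A^-}X_t.\tag{4}$$

*Proof.* **Construction.** A unit of level $i_0$ is a plain memory of constant size. It copies its tick line into a cell and executes the command when this cell is on. All of it counts as its *controller*.

A unit of level $i>i_0$ consists of two units of level $i-1$, its children, followed by a controller. Each child receives half of the hard-wired word. Controller cells of level $i$ have strength $2^{i+3}$.

The controller copies the tick lines into its own cells, and these drive the children. Thus each of its cycles corresponds to $2^{i+2}$ cycles of each child, shifted by one step. It is a clocked machine driven by its copy of tick $i-1$. At each tick it records the children's answers and issues their next commands. At tick $i$ it records its own command and resets all other registers, except for a stored *syndrome*.

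Let $H$ be the parity-check matrix of a shortened binary BCH code of length $2^i$ and minimum distance greater than $i^8+i^6$. It has $O(i^9)$ rows. Circuits of size $i^{O(1)}$ can compute any column of $H$, and can recover from a syndrome the list of positions of a word of weight at most $i^6$ with that syndrome, if one exists (syndrome decoding in Dodis et al., 2008). Words are added modulo $2$. In each cycle the controller does the following.

1. It reads all $2^i$ positions from the children. Call the resulting word $S$. It retains only $HS$ and the bit addressed by its own command.
2. It looks for a word $e$ of weight at most $i^6$ such that $H(S+e)$ is the stored syndrome. If there is none, it takes $e=0$. It stores $H(S+e)$, answers according to $S+e$, and flips the positions of $e$ in the children.
3. It passes its own *flip* or *load* to the children, and updates the syndrome accordingly. For *load*, the new syndrome is hard-wired.

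Unused child cycles are filled with reads. For large $i_0$ this program fits into one cycle, and the logic has depth less than $T_{i-1}$.

The controller has $i^{O(1)}$ cells, so the unit has $O(2^i)$ cells. The costs therefore satisfy

$$\Gamma_i\le2\Gamma_{i-1}+i^{O(1)}\big(2^{i/2}+2^{2i/3}\big),$$

which gives $\Gamma_i=O(2^i)$.

**Damage.** Call a cycle *clean* if the controller has no fault in it. Let $Y_t$ be the total charge of both children in the cycles corresponding to cycle $t$, with $Y_t=0$ at level $i_0$. Define

$$X_t=g_iY_t\,\mathbf 1[Y_t>i^4]+2^{i+1}\mathbf 1[t\text{ is not clean}],\qquad g_i=\frac{1+i^{-2}}{1-3i^{-2}}.$$

Charges of different cycles depend on disjoint sets of faults.

In a clean cycle let $M_t=S+e$, or at level $i_0$ the content when the command is taken. In any other cycle choose a word consistent with the answer. A cycle that is not clean affects two damages, each at most $2^i$, and the second term of its charge pays for them. This proves (4) at level $i_0$. At higher levels it remains to treat those $t\in\mathcal A$ for which $t-1$ and $t$ are both clean.

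Each maximal stretch of clean cycles provides a run for each child, to which the induction hypothesis applies. Let $E_t$ be the distance between $M_{t-1}^+$ and the word $S$ read in cycle $t$. A position contributes to $E_t$ only if it was damaged in a child between its readings in part 1 of cycles $t-1$ and $t$. No damage in a child is counted for two values of $t$.

The syndrome stored at the beginning of cycle $t$ is $HM_{t-1}^+$. There are three cases.

- If $E_t\le i^6$, decoding is correct and $\Delta_t=0$.
- If $E_t>i^6$ and no $e$ is found, then $\Delta_t=E_t$.
- If $E_t>i^6$ and some $e$ is found, then $M_t+M_{t-1}^+$ is a nonzero codeword of weight at most $E_t+i^6$. Hence $E_t>i^8$, and $\Delta_t\le(1+i^{-2})E_t$.

Let $\mathcal B$ be the set of cycles under consideration that have $E_t>i^6$. Apply (4) to each run of each child, taking the child cycles that correspond to $\mathcal B\cup(\mathcal B-1)$, other than the first of that run. This gives

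$$\sum_{t\in\mathcal B}E_t\le\sum_{t\in\mathcal B^-}Y_t\le\sum_{t\in\mathcal B^-}Y_t\mathbf 1[Y_t>i^4]+3|\mathcal B|\,i^4 .$$

The last term is at most $3i^{-2}\sum_{\mathcal B}E_t$. Therefore $\sum_{\mathcal B}\Delta_t\le g_i\sum_{\mathcal B^-}Y_t\mathbf 1[Y_t>i^4]$, and (4) follows.

**Charges.** Put $\beta_{i_0}=2$ and $\beta_i=(\beta_{i-1}-2i^{-2})/g_i$. Since $\sum i^{-2}$ converges, all $\beta_i$ lie in $[1,2]$ if $i_0$ is large. We show by induction that $\mathbf Ee^{\beta_iX_t}\le1+e^{-i^2}$, which implies (3).

For $i>i_0$, the induction hypothesis gives $\mathbf Ee^{\beta_{i-1}Y_t}\le(1+e^{-(i-1)^2})^{2^{i+3}}\le2$. Hence

$$\mathbf E\exp\big(\beta_ig_iY_t\mathbf 1[Y_t>i^4]\big)\le1+\mathbf E\big[e^{(\beta_{i-1}-2i^{-2})Y_t};\,Y_t>i^4\big]\le1+2e^{-2i^2}.$$

At every level the controller has at most $2^{i+1}$ cells. So the second term of $X_t$, which is independent of the first, contributes a factor of at most

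$$1+2^{i+1}T_i\,e^{-2^{i+3}}e^{2^{i+2}}\le1+e^{-2i^2}.$$

The product of the two factors is at most $1+e^{-i^2}$. ∎

### A memory with exponentially small error

**Lemma 3:** Fix $K$. For all large $s$ and every word of $s$ bits there is a blueprint of cost $O(s)$ with the following behavior. After a start signal, in any state, it works in *rounds* whose length is a power of two of size $2^{O(\log^2s)}$. The first round initializes its content to the given word. Each later round executes one *read* or *flip*. Outside an event of probability at most $e^{-Ks}$, determined by the faults, all answers are correct for $2^{5s}$ steps or until the next start signal. Only $O(s^{1/4})$ of its cells read outside lines.

*Proof.* There are constants $\rho>0$ and $c_2\in\mathbf N$ such that for every large $\nu$ some binary linear code of length $\nu$ has dimension at least $\rho\nu$ and corrects $\rho\nu$ errors, with circuits of size $\nu^{c_2}$ for decoding and for looking up its generator matrix (Justesen, 1972, with padding). Take the $j$-fold tensor power, where $j=4c_2$. Choose the least power of two $\nu$ with $(\rho\nu)^j\ge(K+6)s$. The tensor code has length $b=\nu^j=O(s)$.

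A message bit can be decoded recursively. Decode the corresponding bit in each of the $\nu$ slices, and apply the base decoder to the $\nu$ results. This reads every position once and needs $O(\nu)$ register bits. It fails only if more than $\rho\nu$ slices fail. By induction, it succeeds whenever at most $(\rho\nu)^j$ positions are read wrongly.

Use a unit from Lemma 2 of level $i=\log_2(2b)$, divided into two halves. It is operated by a *head*, which consists of schedules for the ticks and a clocked machine that makes one transition per cycle. The start signal resets every cell of the head, so a run begins. The first round ends by loading the encoded word into one half.

In each later round the head writes the encoding of the updated word into the other half, and the halves then exchange roles. To produce one position, it decodes the message bits one by one from the old half, applies the command, and accumulates their sum against the generator matrix. The entries of that matrix are products of $j$ entries of the base matrix. It then reads the target position and flips it if necessary. The answer to a *read* is obtained along the way. All this takes $O(b^3)$ cycles, which we pad to $b^4$.

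The head has $O(\nu^{c_2})=O(s^{1/4})$ cells. Give them strength $(K+6)s$. Including wires, the head costs $O(s^{1/4}s^{2/3})=O(s)$.

Suppose that the head has no fault and that all earlier rounds were correct. A position of the old half is then read wrongly only if it was damaged in the current or the previous round. By (4), the number of such positions is at most a sum of $2b^4+2$ charges. By (3) and Markov's inequality, this sum exceeds $(K+6)s$ with probability at most

$$(1+e^{-i^2})^{2b^4+2}\,e^{-(K+6)s}\le2e^{-(K+6)s}.$$

A union bound over at most $2^{5s}$ rounds, and over the faults of the head, completes the proof. A later start signal does not affect earlier answers. ∎

### Evaluating a basic filter

**Lemma 4:** For large $\ell$ and each basic filter $F$ there are a blueprint of cost $O(\ell)$ and a number $\tau\le2^\ell$ with the following property. Suppose that the start signal is on at step $0$ and off at steps $1,\dots,t-1$, where $1\le t\le2^{5\ell}$. Outside an event of probability at most $2^{-20\ell}$, determined by the faults, the output cell at step $t$ is $0$ if $t\ne\tau$. If $t=\tau$, it equals $F$ applied to the input shown up to step $t-1$. The state at step $0$ is arbitrary.

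*Proof.* Cells whose strength is not specified below have strength $20\ell$. There are $(\log\ell)^{O(1)}$ of them, including four input cells. They cost $O(\ell)$ in total, and the probability that one of them has a fault within $2^{5\ell}$ steps is $o(2^{-20\ell})$.

**Automaton filters.** We first build a timer that emits a single pulse at any prescribed step in $[2^{\ell-1},2^\ell]$. Store an integer $Q$ in the memory of Lemma 3, with $s=\ell$ and $K=20$. A clocked machine decrements $Q$ bit by bit, once in each *sweep*. A sweep consists of $O(\ell)$ rounds, and its length is a power of two of size $2^{O(\log^2\ell)}$. When the integer reaches zero, the machine opens a gate for exactly one sweep and then halts. The gate admits a schedule with one pulse per sweep. Choosing $Q$ and the phase of this schedule gives the prescribed step.

Now take $\tau=2^\ell$. Pad the beginning of the window with identity transitions, and group its bits in fours. The window then occupies at most $2^{\ell-2}$ steps, ending at step $\tau-1$, and the transition table changes $O(q)$ times. Use one timer for each change, including the beginning and the end of the window. A bounded number of further cells, reset by the start signal, hold the current table and the automaton's state, and emit the verdict at step $\tau$.

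**Word filters.** Lemma 3 is too slow to supply the target word at the rate of the input. We therefore distribute the comparison over many checkers, using the polynomial fingerprints of Rabin (1981). With a large constant $d$, put

$$r=\lceil\log_2\ell\rceil,\qquad m=r^d,\qquad s=rm,\qquad L=\lfloor\ell/(6m)\rfloor.$$

Let $J$ be the power of two in $[16L/r,\,32L/r)$. Then $2\ell\le Js\le6\ell$ for large $\ell$. The word consists of $m$ *chunks* of $4L$ bits, followed by $4L'$ further bits, where $L'=r^{O(1)}$ is fixed below. This defines $k=4(mL+L')$, which lies in $[\ell/2,\ell]$.

There are at least $2^r/(2r)\ge J$ irreducible binary polynomials of degree $r$. Give a different one to each of $J$ *checkers*. A checker stores the remainders of the $m$ target chunks modulo its polynomial in a memory from Lemma 3, with $K=401$. It computes the remainder of each arriving chunk in a feedback shift register, using its own input cells. Meanwhile it fetches the $r$ stored bits for this chunk. There is enough time, since $(r+1)2^{O(\log^2s)}=o(L)$. At the end of the chunk it copies both remainders into buffers, compares them, and raises a permanent flag if they differ. It halts after the last chunk.

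Apart from its memory, a checker has $r^{O(1)}$ cells, with an exponent independent of $d$. Give them strength $401s$. For large $d$ the checker costs $O(s)+r^{O(1)}s^{2/3}=O(s)$.

In the absence of faults, no flag is raised if all chunks match. Otherwise more than $3J/4$ flags are raised, because a nonzero polynomial of degree less than $4L$ has fewer than $4L/r\le J/4$ irreducible factors of degree $r$.

Make the checkers the leaves of a binary tree. A node of height $i\ge1$ relays the start signal downward. It also computes, in a layered circuit, the sum of its children's outputs capped at $2^i$, as a number with $i+1$ bits. Its $r^{O(1)}$ cells have strength $401\cdot2^is$ and are placed directly after its subtree. For large $d$ the tree costs

$$\sum_iJ2^{-i}\,r^{O(1)}(2^is)^{2/3}=O(Js)=O(\ell).$$

Call a node *spoiled* if one of its cells has a fault in the first $\ell$ steps. For a leaf, we count only cells outside its memory, and add the exceptional event of Lemma 3. Nodes are spoiled independently, with probability at most $e^{-400\cdot2^is}$ at height $i$. Let $Z$ be the sum of $2^{i+1}$ over all spoiled nodes.

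A node without spoiled ancestors receives the start signal correctly. If it is spoiled, its output is wrong by at most $2^{i+1}$. If it is not, its error is at most the sum of its children's errors. So the final count at the root is wrong by at most $Z$. Moreover,

$$\mathbf Ee^{100sZ}\le(1+e^{-200s})^{2J}\le2,\qquad\text{so}\qquad P(Z\ge J/4)\le2e^{-25Js}\le2e^{-50\ell}.$$

Outside this event, the count is below $J/2$ exactly when all chunks match.

Choose $L'=r^{O(1)}$ larger than the delay of the last comparison and the tree together. When the last chunk ends, a schedule launches a single token into a chain of $L'$ cells, which were cleared by the start signal. Each cell passes the token on only if the four current input bits match the target. The last cell also requires the count to be below $J/2$. This is the output cell, and $\tau\le\ell$. ∎

### Random restarts

*Proof of the Proposition.* Apply Lemma 1 to the blueprint of Lemma 4. In addition, require that the start neuron have $I\in[y,y+1]$, where $y=\sigma\sqrt{7\ell\ln2}$. The resulting event has probability at least $2^{-O(\ell)}$.

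Given any past, this neuron is silent at the next time with probability $2^{-3.5\ell+O(\sqrt\ell)}$, which lies in $[2^{-4\ell},2^{-3\ell}]$. Let $p$ be the value of this probability directly after a spike. At any time $t\ge2$, the unconditional probability of silence is then $p+O(2^{-6\ell})$.

Fix $t\ge2^{5\ell+3}$, and consider the steps in its residue class modulo $4$. After a start signal, the probability of another one within $\tau$ steps is at most $2^{-2\ell}$. So the last start signal before $t$ lies exactly $\tau$ steps back with probability $p\,(1+O(2^{-2\ell}))$.

The probability that there was no start signal in the preceding $2^{5\ell}$ steps is at most $e^{-2^\ell}$. The exceptional events of Lemma 4, for all of these possible starting steps, have total probability at most $2^{-15\ell}$. Outside these events, $x_o(t)$ equals $(Fu)(t-5)$ if the last start signal lies exactly $\tau$ steps back, and equals $0$ otherwise. Dividing by $p\ge2^{-4\ell}$ gives (1). ∎
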